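# Nearly Uniform Partitions & the Query Cost of Subspace Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

*Subspace splitting* (SS) asks which of $K$ known $r$-dimensional subspaces produced each entry of a vector. Random sampling solves it in roughly $K^r$ trials. This paper determines how far statistical query algorithms can lower that exponent when labels may depend slightly on the values being mixed. Our model has Gaussian bases, unit coefficient vectors, and no noise, outliers or missing data. No label ever has conditional probability above $(1+\varepsilon)/K$. For large $K$ and query tolerance $e^{-L}$, with $C\log(Kr)\le L\le\min\{r/20,\,K/\log^7K\}$, the optimal number of queries is $(K/\sqrt L)^r$, up to factors polylogarithmic in $K$ in the base. In particular, when $r\ge K$ is polynomial in $K$, the exponent of random sampling is optimal at every inverse-polynomial tolerance. One labeling rule gives the lower bound throughout the range. We also give a matching algorithm, and a linear-algebraic method that splits every partition in polynomial time once each subspace has $r(r+1)^{K-1}$ entries.

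## 1 Introduction

High-dimensional records often interleave several sources, as when the members of a household rate films from one account. Pimentel-Alarcón and Pimentel-Alarcón [1] model such a record as a *mixed-features vector*, each of whose entries agrees with one of $K$ known subspaces. They prove that $r+1$ entries per generic $r$-dimensional subspace identify the partition. Of their three algorithms, only random sampling (RANSAS) is guaranteed to succeed, and it needs about $K^{r+1}$ trials.

These guarantees have a strength that is easy to overlook: they do not depend on how the partition was chosen. It is natural to hope for a much faster algorithm that keeps some of this strength, at least when entries are plentiful and the partition is close to uniformly random.

This paper shows how much of that hope can be realized by statistical query (SQ) algorithms, which access the data through averages over coordinates. We (i) construct a nearly uniform labeling rule that forces $K^{(1-o(1))r}$ queries at inverse-polynomial tolerance, for $K\le r\le K^{O(1)}$, and (ii) find the optimal exponent as the tolerance shrinks to almost $e^{-K}$. By contrast, $Kr$ queries suffice when labels are uniform and independent of the subspaces.

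## 2 Problem Statement and Fundamental Theory

Let $\mathbf U^1,\dots,\mathbf U^K\in\mathbb R^{d\times r}$ be known bases, with rows $u_i^k$, and let $\Theta=(\theta^1,\dots,\theta^K)$ be unknown coefficients. Coordinate $i$ has $K$ *candidate values* $t_{i,k}=\langle u_i^k,\theta^k\rangle$ and a hidden label $\kappa_i\in[K]$. We observe $x_i=t_{i,\kappa_i}$ and seek the sets $\Omega_k=\{i:\kappa_i=k\}$. Write $\gamma$ for the standard Gaussian measure, and fix $\varepsilon\in(0,1]$.

**B1** The bases have independent $\mathcal N(0,1)$ entries, and each $\theta^k$ is a unit vector.

**B2** Given the bases, the labels are independent, and $\mathbb P(\kappa_i=k)=w_k(t_{i,1},\dots,t_{i,K})$. The *rule* $w$ is *$\varepsilon$-fair*: for every $k$, $w_k\le(1+\varepsilon)/K$ everywhere and $\int w_k\,d\gamma^K=1/K$.

Under B2 the labels, viewed on their own, are independent and uniform. They can be obtained from a uniform partition independent of the subspaces by changing each label with probability at most $\varepsilon$.

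**Remark 1.** For any fixed partition, B1 implies the genericity assumptions A1 and A2 of [1]. There are finitely many partitions, so almost surely Lemma 2 of [1] holds for all of them at once. Hence the identifiability guarantee of [1] applies under B2. So does RANSAS: if $|\Omega_k|\ge d/(2K)\ge2r$ for all $k$, it needs at most $K(4K)^{r+1}$ trials in expectation.

The coordinates are independent copies of one pair $(x,u)$, where $u=(u^1,\dots,u^K)$. An *SQ algorithm with tolerance $\tau$* [2] adaptively chooses functions $f(x,u)\in[-1,1]$, and an oracle returns each expectation to within $\tau$. The algorithm outputs a classifier $\hat\kappa(x,u)$, whose *accuracy* is $\mathbb P(\hat\kappa=\kappa)$. Averaging over $d$ entries corresponds to $\tau\approx d^{-1/2}$, so $L=\log(1/\tau)$ plays the role of $\log d$.

**Example 1.** If $w_k\equiv1/K$, then $\mathbb E[xu^k]=\theta^k/K$. Thus $Kr$ truncated queries of inverse-polynomial tolerance estimate all the coefficients.

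Our main theorem shows that a slight bias removes this shortcut and every similar one.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there are $c,C,K_0>0$ such that each $K\ge K_0$ has an $\varepsilon$-fair rule with the following property. Let B1 and B2 hold with this rule, let the $\theta^k$ be independent and uniform on the sphere, and suppose*
$$\log K\le L\le\min\{r/20,\ K/\log^7K\}.$$
*For every SQ algorithm with tolerance $e^{-L}$ that makes at most*
$$\left(\frac{cK}{\sqrt L\,\log^8K}\right)^{r}$$
*queries, there is a valid oracle under which its expected accuracy is at most $C/K$. This holds even if the algorithm is randomized and knows the rule.*

Such an algorithm beats random guessing by at most a constant factor. Together with Theorem 2 in Section 5, this gives the exact exponent.

**Corollary 1.** *Fix $\varepsilon\in(0,1]$ and $0<\alpha<1$, and let $K\to\infty$ with $K\le r\le K^{O(1)}$. The number of queries of tolerance $\exp(-K^\alpha)$ that is necessary and sufficient for accuracy $0.99$ on all instances satisfying B1 and B2 is*
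$$K^{(1-\alpha/2+o(1))\,r}.$$
*At tolerance $(Kr)^{-A}$, for any sufficiently large constant $A$, it is $K^{(1+o(1))r}$.*

Theorem 1 rests on two lemmas. Given $x$, the candidate vector $t=(t_1,\dots,t_K)$ lies on one of the hyperplanes $\{t_k=x\}$. Lemma 1 shows that a large space of polynomials can barely distinguish the union of these hyperplanes from all of $\mathbb R^K$. Put
$$\lambda=\log K,\qquad s=\lceil16\lambda\rceil,\qquad \ell=\lfloor K/\lambda^6\rfloor,\qquad m=\lfloor K^2/\lambda^{16}\rfloor .$$
Let $\mathcal B_N$ consist of the multi-indices $\beta\in\mathbb Z_{\ge0}^N$ with $|\beta|\le m$ whose entries, apart from the $s$ largest, sum to at most $\ell$. Let $\mathcal P_N$ be the span of the corresponding monomials. Since $\mathcal B_N$ is downward closed, $\mathcal P_N$ is also spanned by the orthonormal Hermite polynomials $H_\beta(t)=\prod_kh_{\beta_k}(t_k)$ with $\beta\in\mathcal B_N$.

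For functions on $\mathbb R^N$, let $\mathbb E$ denote Gaussian expectation. Let $\mathbb E_{k,x}$ denote the same with $t_k$ fixed to $x$, and put $\bar{\mathbb E}_x=\frac1N\sum_k\mathbb E_{k,x}$.

**Lemma 1.** *For every $M>0$ there is $C$ such that, for all large $K$, all $N\in\{K-1,K\}$, $p\in\mathcal P_N$ and $|x|\le M$,*
$$\big|\bar{\mathbb E}_x|p|-\mathbb E|p|\big|+\big|\bar{\mathbb E}_xp-\mathbb Ep\big|\le\frac C\lambda\,\mathbb E|p| .$$

Lemma 2 turns this modest approximation into an exponentially accurate one by adjusting the label probabilities.

**Lemma 2.** *For every $\varepsilon\in(0,1]$ there are $c>0$ and $I=[-M,M]$ such that, for all large $K$, there are an $\varepsilon$-fair rule $w$ and a set $G\subset\mathbb R^K$ as follows. We have $\gamma^K(G^c)\le e^{-cK}$, and on $G$ the rule selects only candidates in $I$. Moreover, with*
$$\pi=\gamma(\,\cdot\mid I),\qquad \mu_x(f)=\gamma(I)\sum_k\mathbb E_{k,x}[1_Gw_kf],\qquad e_\beta=\int\big(\mu_x(H_\beta)-1_{\beta=0}\big)^2\,\pi(dx),$$
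*we have $\sum_{\beta\in\mathcal B_K}e_\beta\le e^{-cK}$.*

Here $\pi(dx)\mu_x(dt)$ is the joint law of $(x,t)$ restricted to $G$. So $x$ is always one of the candidates, yet to $\mathcal P_K$ it appears independent of them. Appendix A contains the proofs.

## 3 Related Work

SS is a mixture of linear regressions in dimension $Kr$, whose slopes are orthonormal under B1. When labels are independent of the Gaussian covariates, Cao, Qi and Wang [3] recover noiseless mixtures in polynomial time, given an inverse-polynomial lower bound on the weights. Labels that depend on the candidate values are studied under the name *self-selection*. The algorithms for hidden labels in [4, 5] treat the rule that selects the largest candidate; see also the recent polynomial-time result [6]. Theorem 1 shows that efficient SQ algorithms cannot cover all rules, even known and nearly uniform ones.

The closest lower bound is that of Diakonikolas, Kane, Pensia, Pittas and Stewart [7] for list-decodable regression. With inlier fraction $1/K$ and noise level $\sigma$, it requires tolerance $r^{-\Omega(\sqrt K)}/\sigma$, or else $2^{r^{\Omega(1)}}$ queries or list elements. Their outliers can be designed freely. Diakonikolas, Gao, Kane, Lafferty and Pensia [8] treat noiseless regression with oblivious contamination, and show that efficient SQ algorithms need a quadratic dependence on the inverse inlier fraction. Our instances have no outliers to design, since every entry must agree exactly with one of the given subspaces. We also obtain the leading constant in the exponent of the query complexity.

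Several tools are borrowed. Deriving SQ bounds from average correlations and hidden-direction moment matching comes from [9, 10], and singular distributions are treated in [11]. Duality is used to match moments in [7]. The Chebyshev inversion of the noise operator in Appendix A is the Gaussian form of an argument in [12]. The multiscale estimate behind Lemma 1 and the construction of the rule are this paper's contribution.

## 4 Motivating Applications

**Recommender Systems.** Which member of a household rates a film plausibly depends on how much each of them would like it. B2 allows a small dependence of this kind. Theorem 1 shows that its smallness alone cannot justify a fast SQ method. A guarantee must also use the form of the dependence.

**Robust Learning.** Exhaustive methods such as RANSAS are unaffected by how entries are assigned. Theorem 1 quantifies the price of this robustness in the SQ model. Reassigning an expected $\varepsilon$ fraction of the entries, each to another exactly consistent value, raises the cost from $Kr$ queries to the amount in Corollary 1.

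## 5 Subspace Splitting Algorithms

We give two algorithms. The first matches Theorem 1, and the second shows where the difficulty ends.

### 5.1 Coarse-Net Splitting

The event $x=t_k$ has probability $1/K$, and this leaves a trace in some Hermite moment of degree $O(K^2\log K)$. Accurate queries can detect that trace from a direction only roughly aligned with $\theta^k$. Similar Hermite statistics are used for single-index models [13].

Let $n=\lceil36K^2\log(108K^2)\rceil$ and $\zeta=\sqrt{L/(8n)}$. For each $k\in[K]$, $j\in[n]$, and $v$ in a $\zeta$-net of the unit sphere, write $y=\langle u^k,v\rangle$ and estimate
$$Y_{k,j,v}=\mathbb E\Big[1_{|x|\le2}\,h_j(x)\big(h_{j-1}(y)\,u^k-h_{j-1}'(y)\,v\big)\Big].$$
For each $k$, let $\hat\theta^k$ be the longest estimate, normalized. Assign $(x,u)$ to the $k$ for which $|\langle u^k,\hat\theta^k\rangle|$ is closest to $|x|$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose B1 and B2 hold with an unknown rule, $K,r\ge2$, and $C\log(Kr)\le L\le K^2$. Coarse-net splitting has accuracy at least $1-e^{-L/10}$, using at most*
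$$Knr\left(CK\sqrt{\frac{\log K}{L}}\right)^{r}$$
*nonadaptive queries of tolerance $e^{-L}$.*

By Hoeffding's inequality, $O(e^{2L}\log q)$ entries suffice to answer $q$ such queries with high probability.

### 5.2 Lifted Splitting

Every coordinate satisfies $\prod_k(\langle u_i^k,\theta^k\rangle-x_i)=0$, whatever its label. Following the idea of generalized PCA [14], we treat this as a linear equation $\langle a_i,Z\rangle=0$, where
$$a_i=\bigotimes_{k=1}^K(u_i^k,-x_i),\qquad Z=\bigotimes_{k=1}^K(\theta^k,1).$$
We solve for $Z$, read off the coefficients, and compare each $x_i$ with its candidates.

**Theorem 3.** *Suppose B1 holds. Almost surely, for every partition with $|\Omega_k|\ge r(r+1)^{K-1}$ for all $k$, lifted splitting recovers the partition in $\mathrm{poly}(d)$ arithmetic operations.*

Thus, for $K\le r\le K^{O(1)}$, linear algebra succeeds with $\exp(O(K\log K))$ entries per subspace. Theorem 1 still applies at the tolerance that corresponds to $\exp(K/\log^7K)$ entries.

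## Broader Impact

These results identify an assumption that fast splitting methods need to address: how the labels depend on the values. The lower bound concerns SQ algorithms, and bounds in restricted models need not extend to all algorithms, especially for noiseless problems (see [15]). It is also asymptotic in $K$, and the hard rule is not explicit. It therefore does not conflict with the experiments in [1], which use few subspaces and partitions chosen independently of them.

## A Proofs

Until the proof of Theorem 2, constants $c,C$ depend only on $M$ or $\varepsilon$, and $K$ is sufficiently large. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Gaussian measure. Let
$$T_vf(t)=\mathbb Ef\big(e^{-v}t+\sqrt{1-e^{-2v}}\,g\big),\qquad g\sim\gamma^N,$$
be the Ornstein–Uhlenbeck semigroup. It is self-adjoint, contracts $L^1$, and satisfies $T_vH_\beta=e^{-v|\beta|}H_\beta$. We use three classical facts.

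- **Hypercontractivity:** $\|p\|_2\le3^{\deg p}\|p\|_1$ for every polynomial $p$.
- **Cramér's inequality:** $|h_j(x)|\le1.09\,e^{x^2/4}$ for all $j$ and $x$.
- **Mehler's formula:** for $0<\rho<1$, the kernel $\sum_j\rho^jh_j(x)h_j(y)$ is positive. On the diagonal it equals $(1-\rho^2)^{-1/2}e^{\rho x^2/(1+\rho)}$.

We also need to invert $T_v$ on polynomials of degree at most $\ell$. For $0<v\le1$, there is a linear combination $R_v$ of the operators $T_{v'}$, $v'\in[0,\infty]$, such that
$$T_vR_vp=p\quad\text{if }\deg p\le\ell,\qquad \|R_v\|_{L^1\to L^1}\le e^{3\ell\sqrt v}.\tag{1}$$
Indeed, $T_{\log(1/\rho)}p$ is a polynomial of degree at most $\ell$ in $\rho$. Interpolate it at the $\ell+1$ Chebyshev extreme points of $[0,1]$, and evaluate at $\rho=e^v$. The Lagrange coefficients alternate in sign, so their absolute values sum to $\cosh(\ell\operatorname{arccosh}(2e^v-1))\le e^{3\ell\sqrt v}$.

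Put $\delta=\lambda^7/K$. The next lemma shows that a low-degree polynomial has little mass where a short interval contains an unusual number of coordinates. We state it in operator form so that it can be tensorized.

**Lemma 3.** *Let $K/(20\lambda)\le N\le K$. Let $J\subset[-M-2,M+2]$ be an interval of length $\delta$, let $f=1_J/\gamma(J)$, and put*
$$B=\Big\{t\in\mathbb R^N:\Big|\frac1N\sum_kf(t_k)-1\Big|>\frac2\lambda\Big\}.$$
*There is a linear operator $\mathcal E$ on $L^1(\gamma^N)$, of norm at most $K^{-3}$, such that $\mathcal Ep=1_Bp$ whenever $\deg p\le\ell$.*

*Proof.* Let $\delta_j=2^j\delta$, and let $j^*\le\log_2K$ be the last index with $\delta_j\le1$. Put $v_0=0$, and $v_j=\delta_j^2$ for $j\ge1$. Define
$$f_j=T_{v_j}f,\qquad S_j(t)=\frac1N\sum_kf_j(t_k),\qquad B_j=\Big\{|S_j-1|>\frac2\lambda-\frac j{\lambda^2}\Big\}.$$
Then $B_0=B$, and every threshold is at least $1/(2\lambda)$. Since $\gamma(J)\ge c\delta$, bounding the Gaussian transition density gives $0\le f_j\le C/\delta_j$.

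By downward induction we construct operators $\mathcal E_j$ that agree with multiplication by $1_{B_j}$ in degree at most $\ell$, and satisfy
$$\|\mathcal E_j\|\le e^{-7\ell\delta_j}.\tag{2}$$

For $j=j^*$, the function $f_j$ is bounded by $C$ and has mean one. Hence $\gamma^N(B_j)\le2e^{-cK/\lambda^3}$. The polynomials of degree at most $\ell$ form a space of dimension at most $(K+1)^\ell$. By Auerbach's lemma, this space is the range of a projection $\Pi$ on $L^1$ of norm at most $(K+1)^\ell$. Set $\mathcal E_{j}=1_{B_j}\Pi$. Cauchy–Schwarz and hypercontractivity give
$$\|\mathcal E_j\|\le(3K+3)^\ell\,\gamma^N(B_j)^{1/2}\le e^{-K/\lambda^4},$$
which implies (2).

For $j<j^*$, put $v=v_{j+1}-v_j\le4\delta_j^2$ and
$$\mathcal E_j=1_{B_j}\,T_v\,\big(1_{B_{j+1}^c}+\mathcal E_{j+1}\big)\,R_v .$$
The operator $R_v$ does not increase degree, and the bracket is the identity in degree at most $\ell$. So (1) shows that $\mathcal E_j$ acts as required.

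To bound its norm, take $t\notin B_{j+1}$, and draw $t'$ from the transition kernel of $T_v$ at $t$. The variables $f_j(t_k')$ are independent, lie in $[0,C/\delta_j]$, and have average mean $S_{j+1}(t)\le2$. For $t'$ to lie in $B_j$, their average must deviate from its mean by more than $\lambda^{-2}$. Bernstein's inequality gives
$$T_v1_{B_j}(t)\le2e^{-cN\delta_j/\lambda^4}\le e^{-14\ell\delta_j},$$
where we used $N/\lambda^4\ge\lambda\ell/20$ and $\ell\delta_j\ge\lambda/2$. By self-adjointness, the same quantity bounds the $L^1$ operator norm of $1_{B_j}T_v1_{B_{j+1}^c}$. Therefore
$$\|\mathcal E_j\|\le e^{6\ell\delta_j}\cdot2e^{-14\ell\delta_j}\le e^{-7\ell\delta_j}.$$
Take $\mathcal E=\mathcal E_0$, whose norm is at most $e^{-7\lambda/2}\le K^{-3}$. □

*Proof.* (Lemma 1) Normalize $\mathbb E|p|=1$. We first prove the estimate with the point $x$ replaced by a short interval, and then shrink the interval.

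**Short intervals.** Let $J$ and $f$ be as in Lemma 3, and put $S(t)=\frac1N\sum_kf(t_k)$. Divide the coordinates into $s+1$ groups whose sizes differ by at most one. Each has at least $K/(20\lambda)$ elements. Let $B^{(g)}$ and $\mathcal E^{(g)}$ be the event and operator of Lemma 3 for group $g$. By Fubini's theorem, letting $\mathcal E^{(g)}$ act on that group's variables in $L^1(\gamma^N)$ does not increase its norm.

Every monomial of $\mathcal P_N$ has degree at most $\ell$ on some group, because its $s$ largest exponents miss at least one group. Hence
$$\bigotimes_g\big(1_{B^{(g)}}-\mathcal E^{(g)}\big)\,p=0.$$
Expanding the product gives
$$\mathbb E\big[|p|\,1_{\bigcap_gB^{(g)}}\big]\le(1+K^{-3})^{s+1}-1\le K^{-2}.\tag{3}$$

Now choose the groups uniformly at random, and fix $t$ with $|S(t)-1|>4/\lambda$. In a group of size $N'$, the number of coordinates lying in $J$ is hypergeometric with mean $S(t)N'\gamma(J)$, and $N'\gamma(J)\ge c\lambda^6$. By the Chernoff bound for sampling without replacement, $t\notin B^{(g)}$ has probability at most $e^{-c\lambda^4}$. So $t\in\bigcap_gB^{(g)}$ with probability at least $1/2$. Averaging (3) over the groups gives
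$$\mathbb E\big[|p|\,1_{|S-1|>4/\lambda}\big]\le2K^{-2}.$$
Since $0\le S\le C/\delta\le K$, we conclude that
$$\mathbb E\big[|p|\,|S-1|\big]\le5/\lambda.\tag{4}$$

**From intervals to points.** Let $\varphi$ be the Gaussian density. Let $X$ be the $L^1$ space of $[N]\times\mathbb R^{N-1}$, with the product of the uniform and Gaussian measures. Define
$$F(y)=\varphi(y)\,\big(p|_{t_k=y}\big)_{k\in[N]}\in X.$$
Then $\|F(y)\|_X=\varphi(y)\bar{\mathbb E}_y|p|$ and $\int\|F\|_X=1$. By (4), every interval $J$ as above satisfies
$$\Big|\frac1{\gamma(J)}\int_J\|F(y)\|_X\,dy-1\Big|\le\frac5\lambda,\qquad \Big|\frac1{\gamma(J)}\int_J\varphi(y)\,\bar{\mathbb E}_yp\,dy-\mathbb Ep\Big|\le\frac5\lambda.\tag{5}$$
We claim that
$$\|F'(y)\|_X\le C\sqrt m\qquad\text{for }|y|\le M+1.\tag{6}$$

Apply any norm-one functional on $X$ to $F$, obtaining a scalar function $F_0$. Its Fourier transform is bounded by one and has the form $Q(\xi)e^{-\xi^2/2}$, with $\deg Q\le m$. Thus $|Q|\le e^{m/2}$ on $[-\sqrt m,\sqrt m]$. Chebyshev's bound on the growth of a polynomial outside an interval gives
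$$|\hat F_0(\xi)|\le e^{m/2}\big(2|\xi|/\sqrt m\big)^me^{-\xi^2/2}\le e^{-\xi^2/4}\qquad\text{for }|\xi|\ge4\sqrt m.$$
Fix a Schwartz function $\psi$ with $\hat\psi=1$ on $[-4,4]$, and put $\psi_m(y)=\sqrt m\,\psi(\sqrt m\,y)$. Fourier inversion gives $|F_0'-F_0*\psi_m'|\le C$. Taking the supremum over functionals,
$$\|F'(y)\|_X\le C+C\int\frac{m\,\|F(z)\|_X}{(1+\sqrt m\,|y-z|)^2}\,dz.$$
The range $|z-y|\ge1/2$ contributes at most $C$, since $\int\|F\|_X=1$. Cover the remaining range by consecutive intervals of length $\delta\le m^{-1/2}$. By (5), each carries mass at most $C\delta$, so together they contribute at most $C\sqrt m$. This proves (6).

Finally, take $J=[x,x+\delta]$. On this interval, $\|F(y)-F(x)\|_X\le C\delta\sqrt m\le C/\lambda$. Also $\gamma(J)=\delta\varphi(x)(1+O(\delta))$ and $\varphi(x)\ge c$. Substituting into the two estimates in (5) proves the lemma. □

*Proof.* (Lemma 2) We start from a simple rule and correct it by transferring probability between pairs of labels.

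Put $b=\varepsilon/50$ and $a=1-b$, and choose $I=[-M,M]$ with $\gamma(I)=a$. Let $N(t)$ count the coordinates of $t$ in $I$, and define
$$G=\{N(t)\ge(1-2b)K\},\qquad w_k^0=\frac{1_G\,1_{t_k\in I}}{N(t)},$$
with $w_k^0=0$ off $G$. Then $\gamma^K(G^c)\le e^{-bK/3}$, and $|aK/N(t)-1|\le2b$ on $G$. Take $K$ large enough that $C/\lambda\le b$ in Lemma 1, and put $\eta=K^2e^{-bK/6}$.

Let $\bar{\mathbb E}_{x,x'}$ be the average, over ordered pairs $k\ne j$, of expectation with $t_k=x$ and $t_j=x'$. By Cramér's inequality, fixing one coordinate to a value in $I$ increases the $L^2$ norm of a polynomial of degree at most $m$ by a factor of at most $C\sqrt m\le K$. It does not increase the probability of $G^c$. So for $p\in\mathcal P_K$ and $x,x'\in I$,
$$\max\big\{\mathbb E[1_{G^c}|p|],\ \bar{\mathbb E}_x[1_{G^c}|p|],\ \bar{\mathbb E}_{x,x'}[1_{G^c}|p|]\big\}\le\eta\|p\|_2.\tag{7}$$

Consider the Hilbert space $\mathcal H=L^2(\pi;\mathcal P_K)$ of families $p=(p_x)_{x\in I}$, with $\|p\|^2=\int\|p_x\|_2^2\,\pi(dx)$. Define the error of the initial rule, and a seminorm, by
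$$\mathcal L(p)=\mathbb E\sum_kw_k^0(t)\,p_{t_k}(t)-\int\mathbb Ep_x\,\pi(dx),$$
$$\Delta(p)=\frac1{a^2K(K-1)}\sum_{k\ne j}\mathbb E\Big[1_G\,1_{t_k,t_j\in I}\,\big|p_{t_k}(t)-p_{t_j}(t)\big|\Big].$$
Write $p_*=\int p_x\,\pi(dx)$, $q_x=p_x-p_*$, and $D=\int\mathbb E|q_x|\,\pi(dx)$. Since $\sum_kw_k^0=1_G$,
$$\mathcal L(p)=-\mathbb E[1_{G^c}p_*]+\int\Big(\bar{\mathbb E}_x\Big[1_G\frac{aK}{N(t)}q_x\Big]-\mathbb Eq_x\Big)\pi(dx).$$
Lemma 1 and (7) give
$$|\mathcal L(p)|\le\big(2b(1+b)+b\big)D+2\eta\|p\|\le4bD+2\eta\|p\|.$$

Fixing one variable maps $\mathcal P_K$ into $\mathcal P_{K-1}$, so Lemma 1 can be applied twice. Together with (7) and Jensen's inequality, this gives
$$\begin{aligned}\Delta(p)&=\iint\bar{\mathbb E}_{x,x'}\big[1_G|p_x-p_{x'}|\big]\,\pi(dx)\pi(dx')\\&\ge(1-b)^2\iint\mathbb E|p_x-p_{x'}|\,\pi(dx)\pi(dx')-2\eta\|p\|\ \ge\ \frac D2-2\eta\|p\|.\end{aligned}$$
Combining the two bounds,
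$$|\mathcal L(p)|\le8b\,\Delta(p)+3\eta\|p\|.\tag{8}$$

The right side of (8) is the norm of a linear image of $p$ in the direct sum of an $L^1$ space and $\mathcal H$. By the Hahn–Banach theorem and $L^1$–$L^\infty$ duality, there are measurable functions $\sigma_{kj}(t)\in[-1,1]$ such that, for all $p\in\mathcal H$,
$$\Big|\mathcal L(p)-\frac{8b}{a^2K(K-1)}\sum_{k\ne j}\mathbb E\big[1_G1_{t_k,t_j\in I}\,\sigma_{kj}\,(p_{t_k}-p_{t_j})\big]\Big|\le3\eta\|p\|.\tag{9}$$
Set
$$w_k=w_k^0-\frac{8b}{a^2K(K-1)}\sum_{j\ne k}1_G1_{t_k,t_j\in I}\,(\sigma_{kj}-\sigma_{jk})+\frac{1_{G^c}}K .$$
The corrections cancel in pairs, so $\sum_kw_k=1$. The correction to $w_k^0$ has size at most $17b/K$ and is supported where $1/K\le w_k^0\le(1+3b)/K$. Hence $0\le w_k\le(1+\varepsilon)/K$, and on $G$ only candidates in $I$ are selected.

For this rule, (9) reads
$$\Big|\int\big(\mu_x(p_x)-\mathbb Ep_x\big)\pi(dx)\Big|\le3\eta\|p\|.$$
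Equivalently, $\sum_{\beta\in\mathcal B_K}e_\beta\le9\eta^2\le e^{-cK}$.

Finally, average the rule over simultaneous permutations of coordinates and labels. The sets $G$ and $\mathcal B_K$ are symmetric, so convexity preserves all these properties. The averaged rule also has $\mathbb Ew_k=1/K$. □

With the rule in hand, we can prove the main theorem.

*Proof.* (Theorem 1) Use the rule of Lemma 2, and put $\tau=e^{-L}$. Let $P_\Theta$ be the law of $(x,u)$, and let $P_\Theta^G$ be its restriction to $\{t\in G\}$. We compare them with $P_0=\pi\otimes\gamma^{Kr}$, which does not depend on $\Theta$.

**Correlations.** We have
$$\mu_x(H_\beta)=\frac1K\sum_kh_{\beta_k}(x)\,\hat v_{k,x}(\beta_{-k}),$$
where $\hat v_{k,x}$ denotes the Hermite coefficients of $\gamma(I)K\,(1_Gw_k)|_{t_k=x}$, a function with values in $[0,2]$. When $|\beta|$ is fixed, $\beta_{-k}$ determines $\beta$. Jensen's inequality, Cramér's inequality and Parseval's identity therefore give
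$$\sum_{|\beta|=j}e_\beta\le C\qquad\text{for every }j\ge0.\tag{10}$$

For two coefficient tuples, let $\rho_k=|\langle\theta^k,\theta'^k\rangle|$ and $\rho_*=\max_k\rho_k$. Put
$$\chi(\Theta,\Theta')=\sum_\beta e_\beta\prod_k\rho_k^{\beta_k},$$
so that $\chi\le C/(1-\rho_*)$ by (10).

Let $\rho_0=e^{-6L/m}$, and note that $(1-\rho_0)^{-1}\le m\le K^2\le e^{2L}$. Call a pair *far* if $\rho_*\le\rho_0$ and at most $s$ of the $\rho_k$ exceed $1/2$. Call it *near* otherwise.

For a far pair, any $\beta\notin\mathcal B_K$ with $|\beta|\le m$ has degree more than $\ell$ on the coordinates where $\rho_k\le1/2$. Split the sum into $\beta\in\mathcal B_K$, these indices, and $|\beta|>m$. Since $\ell\ge10L$, we get
$$\chi\le e^{-cK}+Cm2^{-\ell}+\frac{C\rho_0^m}{1-\rho_0}\le Ce^{-4L}\le\frac{\tau^2}8.\tag{11}$$

Now fix $\Theta$ and draw $\Theta'$ uniformly. The $\rho_k$ are independent, with density at most $\sqrt r\,(1-\rho^2)^{(r-3)/2}$, and $\mathbb P(\rho_k>1/2)\le2e^{-r/8}$. Since $r\ge20\lambda$, the probability that more than $s$ of them exceed $1/2$ is at most
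$$(2Ke^{-r/8})^{s+1}\le e^{-rs/16}\le K^{-r}.$$
Integrating the density over $[\rho_0,1]$ for the other way of being near, we obtain
$$\mathbb E_{\Theta'}[\chi\,1_{\rm near}]\le CK\sqrt r\,(12L/m)^{(r-3)/2}+CK^{2-r}\le\big(C\sqrt{L/m}\big)^r.\tag{12}$$
The last step uses $K^4\le e^r$ and $\sqrt{L/m}\ge1/K$.

**One query.** Let $A$ be a set of tuples with $\mathbb P(A)>0$, and let $\mathbb E_A$ denote averaging over $A$. Write $H_\beta^\Theta(u)=H_\beta(t)$. Then
$$\langle H_\beta^\Theta,H_{\beta'}^{\Theta'}\rangle=1_{\beta=\beta'}\prod_k\langle\theta^k,\theta'^k\rangle^{\beta_k}.$$
So the series
$$\sum_\beta\big(\mu_x(H_\beta)-1_{\beta=0}\big)\,\mathbb E_AH_\beta^\Theta(u)\tag{13}$$
is orthogonal in $L^2(P_0)$, and its squared norm is at most $\mathbb E_{A\times A}\chi<\infty$.

This series is the density of $\mathbb E_AP_\Theta^G-P_0$ with respect to $P_0$. Indeed, the components of the $u^k$ orthogonal to the $\theta^k$ are Gaussian and independent of $(x,t)$. Hence, for almost every $x$, the two signed measures in $u$ have the same polynomial moments. Both have all exponential moments, so they coincide.

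Fix a query $f$, and take $A=\{\Theta:P_\Theta f-P_0f>\tau\}$. Since $\gamma^K(G^c)\le\tau/2$, we have $P_\Theta^Gf-P_0f>\tau/2$ on $A$. If $\mathbb P(A)>0$, then Cauchy–Schwarz with (11)–(13) gives
$$\frac{\tau^2}4\le\mathbb E_{A\times A}\chi\le\frac{\tau^2}8+\frac{(C\sqrt{L/m})^r}{\mathbb P(A)}.$$
Apply the same argument to $-f$, and use $\tau^{-2}\le e^r$. This yields
$$\mathbb P_\Theta\big(|P_\Theta f-P_0f|>\tau\big)\le\Big(\frac{C\lambda^8\sqrt L}{K}\Big)^r.\tag{14}$$

**The algorithm.** Let the oracle answer $P_0f$ whenever that is valid, and $P_\Theta f$ otherwise. Fix the algorithm's randomness. The run in which every answer is $P_0f$ determines a list of queries and a classifier $\hat\kappa$, all independent of $\Theta$. Choose $c$ in the theorem small enough. Then (14) and a union bound show that the actual run coincides with this one, except with probability at most $e^{-r}\le1/K$.

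It remains to bound the accuracy of a fixed classifier, averaged over $\Theta$. This is at most
$$e^{-cK}+\frac2K\sum_k\mathbb P\big(t_k\in I,\ \hat\kappa(t_k,u)=k\big).$$
Given $u$, the variable $t_k$ has density at most $\sqrt r/\|u^k\|$, and the sets $\{x\in I:\hat\kappa(x,u)=k\}$ are disjoint. So the sum is at most $2M\,\mathbb E\max_k\sqrt r/\|u^k\|$. We have $\mathbb P(\|u^k\|^2\le r/4)\le e^{-0.3r}$ and $\mathbb E[r/\|u^k\|^2]\le2$. By Cauchy–Schwarz, the expected maximum is at most $2+\sqrt2Ke^{-0.15r}\le3$. The expected accuracy is therefore at most $C/K$. □

We now turn to the algorithms. From here on, constants are absolute.

*Proof.* (Theorem 2) Fix $k$, and put $c_j=\mathbb E[1_{|x|\le2}h_j(x)h_j(t_k)]$. Cramér's inequality gives $|c_j|\le3$. Fairness gives
$$\mathbb P(\kappa=k,\ |t_k|\le2)\ge\frac1K-\frac2K\,\mathbb P(|t_k|>2)\ge\frac{0.9}K.$$
Choose $\rho>0$ with $1-\rho^2=1/(9K^2)$. The Mehler kernel is positive, and it is at least $3K$ on the diagonal. Hence $\sum_j\rho^jc_j\ge2.7$. Since $c_0\le1$, some $j\ge1$ satisfies
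$$\rho^{j/2}c_j\ge1-\sqrt\rho\ge\frac1{36K^2}.$$
For this $j$ we have $c_j\ge1/(36K^2)$, and $c_j\le3$ forces $j\le n$.

Next, differentiate the identity
$$\mathbb E\big[e^{\langle z,u^k\rangle-\|z\|^2/2}\mid t_k\big]=e^{\langle z,\theta^k\rangle t_k-\langle z,\theta^k\rangle^2/2}$$
in $z$, and compare Taylor coefficients along the line through $v$. This gives
$$\mathbb E\big[h_{j-1}(y)u^k-h_{j-1}'(y)v\mid t_k\big]=\sqrt j\,h_j(t_k)\,\langle v,\theta^k\rangle^{j-1}\theta^k.$$
Since $x$ and $u^k$ are conditionally independent given $t_k$, for every $j$ we have
$$Y_{k,j,v}=\sqrt j\,c_j\,\langle v,\theta^k\rangle^{j-1}\,\theta^k .$$
All these vectors are multiples of $\theta^k$. Some net point has $\langle v,\theta^k\rangle\ge1-\zeta^2/2\ge e^{-\zeta^2}$, so one of them has length at least $\tau^{1/8}/(36K^2)$.

The vector $h_{j-1}(y)u^k-h_{j-1}'(y)v$ equals $\sqrt j\,h_j(y)v+h_{j-1}(y)(u^k-yv)$. Thus each coordinate of the integrand defining $Y_{k,j,v}$ has second moment at most $9n$. Truncate it at $\tau^{-1/2}$ and rescale to $[-1,1]$. Then $r$ queries estimate $Y_{k,j,v}$ to within $Cn\sqrt{r\tau}$. Because $L\ge C\log(Kr)$,
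$$\min_\pm\|\hat\theta^k\pm\theta^k\|\le CnK^2\sqrt r\,\tau^{3/8}\le\tau^{1/4}.$$

Except with probability $CK^2\tau^{1/8}\le\tau^{1/10}$, every $|\langle u^k,\hat\theta^k\rangle|$ is within $\tau^{1/8}$ of $|t_k|$, and the numbers $|t_k|$ are more than $2\tau^{1/8}$ apart. The classifier is then correct. The net can be chosen with at most $(3/\zeta)^r$ points, which gives the query count. □

Corollary 1 follows by substituting $L=K^\alpha$ or $L=A\log(Kr)$ into Theorems 1 and 2.

*Proof.* (Theorem 3) Let $z^k=(\theta^k,1)$. Let $W_k$ be the tensor product with $(z^k)^\perp$ in position $k$ and $\mathbb R^{r+1}$ in every other position. Then $\dim W_k=r(r+1)^{K-1}$ and $\sum_kW_k=Z^\perp$.

If a coordinate is assigned label $k$, its vector $a_i$ lies in $W_k$ and is a polynomial function of the Gaussian rows. Its possible values span $W_k$. Indeed, the vectors $(u^k,-x)$ with $x=\langle u^k,\theta^k\rangle\ne0$ span $(z^k)^\perp$. For each such $x$, every other factor $(u^j,-x)$ ranges freely over a spanning set of $\mathbb R^{r+1}$.

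A nonzero polynomial vanishes with probability zero, so $a_i$ almost surely avoids any fixed proper subspace of $W_k$. By independence, any fixed set of $\dim W_k$ coordinates, when assigned label $k$, almost surely spans $W_k$. There are finitely many such sets, so this holds for all of them simultaneously.

For every partition in the theorem, the solutions of $\langle a_i,\cdot\rangle=0$, $i\in[d]$, therefore form the line through $Z$. Normalizing the entry indexed by $(r+1,\dots,r+1)$ to one recovers $Z$, and hence each $\theta^k$. Almost surely the candidates at each coordinate are distinct, so comparing them with $x_i$ recovers every label. The system has $d$ equations in $(r+1)^K\le2d$ unknowns, and Gaussian elimination solves it in $\mathrm{poly}(d)$ operations. □
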